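# Optimal nonlinear shrinkage estimator for the high-dimensional mean vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $p$-dimensional mean vector from $n$ observations, with $p/n\to c\in(0,\infty)$, under the quadratic loss weighted by the unknown precision matrix. For $c<1$, Bodnar, Okhrin and Parolya found an estimator that is asymptotically the best linear combination of the sample mean and a target vector. We replace this two-parameter class by the class of all estimators that are equivariant under rotations about the target. We construct a bona fide estimator whose loss is almost surely, in the limit, at most the smallest risk that this class can achieve for normal data. The result holds for every $c$ and every mean vector, requires slightly more than four moments, and covers factor models. We also characterize the cases in which linear shrinkage is already optimal. In a one-factor model its loss can exceed that of the new estimator by an arbitrarily large factor.

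## 1. Introduction

In finance, genomics and imaging, the number $p$ of variables is often comparable with the number $n$ of observations. Even the mean vector is then hard to estimate. Under the quadratic loss weighted by the precision matrix, the sample mean $\bar y_n$ has risk $p/n$, which does not vanish.

Shrinkage has been the standard remedy since James and Stein [5]. Chételat and Wells [2] treated an unknown covariance matrix with $p>n$, and Wang et al. [22] dispensed with normality. Bodnar, Okhrin and Parolya [1] studied the estimators $\alpha\bar y_n+\beta\mu_0$ for a given target $\mu_0$. For $p/n\to c<1$ they obtained data-driven intensities that almost surely attain the smallest limiting loss in this class. For $c>1$ their consistent intensities involve the unknown covariance matrix. Hong, Li and Pan [4] have since estimated the required quadratic forms, in probability and for a bounded spectrum. See also Kong and Valiant [6] and, for optimal rates in a related regression problem, Lu [11].

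These results leave open whether a linear combination is the right thing to look for. For covariance matrices the step to nonlinear shrinkage is well understood [3, 8, 9]. There an equivariant estimator must keep the sample eigenvectors, which identifies the best one. For a mean vector no such shortcut is available. Spectral filters have been proposed for kernel means [13], and polynomial filters for regression [12] and matrix denoising [17], but these works do not determine the best attainable loss in the present problem.

This paper shows that it suffices to apply polynomials in a ridge inverse of the sample covariance matrix to $\bar y_n$ and $\mu_0$, and that the best coefficients can be estimated for every $c$. For normal data, the resulting estimator is asymptotically as good as any equivariant estimator, even one designed with knowledge of the true parameters. The same bound on its loss holds without normality. This is Theorem 3, our main result.

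Section 2 introduces the oracle estimator and Section 3 its bona fide version. Section 4 compares it with existing methods, Section 5 treats a factor model, and Section 6 concludes. All proofs are in the Appendix.

## 2. Optimal nonlinear shrinkage of the mean vector

As in [1], the observations are the columns of
$$Y_n=\Sigma_n^{1/2}X_n+\mu_n\mathbf 1_n^\top ,$$
where $\mu_n$ and the positive definite matrix $\Sigma_n$ are unknown and $p/n\to c\in(0,\infty)$. The target $\mu_0\neq0$ is known and nonrandom, and may vary with $n$. With $\Omega_n=\Sigma_n^{-1}$, the loss is
$$L(v)=(v-\mu_n)^\top\Omega_n(v-\mu_n).$$
We use two assumptions.

**(A1)** $X_n$ is the upper left $p\times n$ corner of an infinite array of iid variables with mean $0$, variance $1$ and a finite moment of order $4+\varepsilon_0$, for some $\varepsilon_0>0$.

**(A2)** There is a constant $\kappa$ such that $\operatorname{tr}(\Sigma_n)/p\le\kappa\,\lambda_{\min}(\Sigma_n)$.

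The moment condition is the one used for the bona fide estimator in [1]. Assumption (A2) holds if the smallest eigenvalue is bounded below and the average variance is bounded above. Eigenvalues of order $p$ are therefore allowed. The constant $\kappa$ need not be known, and nothing is assumed about the sizes of $\mu_n$ and $\mu_0$.

Let $\bar y_m$ and $S_m$ be the sample mean and the sample covariance matrix, with divisor $m$, of the first $m\le n$ observations. Throughout, $m/n\to1$. Put $H_m=S_m+p^{-1}\operatorname{tr}(S_m)I$. The general shrinkage estimator of degree $d$ and its oracle loss are
$$\Phi_{m,d}\,\theta=\sum_{j=0}^dH_m^{-j}(\alpha_j\bar y_m+\beta_j\mu_0),\qquad L^*_{m,d}=\min_\theta L(\Phi_{m,d}\,\theta),\tag{1}$$
where $\theta=(\alpha_0,\beta_0,\dots,\alpha_d,\beta_d)^\top$ and $\Phi_{m,d}$ has the columns $H_m^{-j}\bar y_m$ and $H_m^{-j}\mu_0$. Degree $0$ is the class of [1]. Let
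$$\nu_n=\mu_n-\frac{\mu_0^\top\Omega_n\mu_n}{\mu_0^\top\Omega_n\mu_0}\,\mu_0,\qquad s_n=\nu_n^\top\Omega_n\nu_n .$$
Under (A1) the optimal linear intensities give
$$L^*_{m,0}-\frac{cs_n}{c+s_n}\xrightarrow{\text{a.s.}}0.\tag{2}$$

Let $\mathcal G$ be the group of orthogonal matrices $O$ with $O\mu_0=\mu_0$. An estimator $\delta$ is *equivariant* if $\delta(OY_n)=O\delta(Y_n)$ for all $O\in\mathcal G$. Our benchmark is
$$\mathcal R_n=\min_{\delta\text{ equivariant}}\mathrm E\,L\{\delta(Y_n)\}\quad\text{for normal data with parameters }(\mu_n,\Sigma_n).$$
The minimum runs over all measurable equivariant maps, and the minimizer may depend on $(\mu_n,\Sigma_n)$.

The benchmark has two other descriptions. Put the Haar prior on the orbit $\{(O\mu_n,O\Sigma_nO^\top):O\in\mathcal G\}$. The Bayes rule is equivariant, and every equivariant rule has constant risk on the orbit. Hence $\mathcal R_n$ is the Bayes risk, and also the minimax risk over the orbit among *all* estimators.

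**Theorem 1.** *Assume (A1)–(A2). Then, almost surely,*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\,(L^*_{m,d}-\mathcal R_n)\le0 .$$
*Moreover, $\mathcal R_n\to c$ if $s_n\to\infty$.*

Thus a fixed number of intensities brings us arbitrarily close to the benchmark. The second statement shows that, for normal data, no equivariant method improves asymptotically on the sample mean when $s_n\to\infty$.

## 3. Bona fide estimator

The optimal intensities solve a least squares problem whose coefficients involve $\Omega_n$ and $\mu_n$. We estimate these coefficients from a vanishing fraction of the sample. Following Kong and Valiant [6], we replace the inverse by a polynomial that has an unbiased estimator. We precondition the polynomial to allow unbounded spectra, and take medians as in [15] to obtain almost sure convergence.

For large $n$ set
$$d=\lfloor n^{1/4}\rfloor,\quad J=\lceil\sqrt{\ln n}\,\rceil,\quad \tau=J^{-1/2},\quad r=\lceil\ln^2n\rceil,\quad \ell=\lfloor n/\ln^3n\rfloor,\quad m=n-r(J+1)\ell .$$
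Divide the last $n-m$ observations into batches of size $\ell$, indexed by $(k,l)$ with $1\le k\le r$ and $0\le l\le J$. Let $\bar y^{(k)}$ be the mean of batch $(k,0)$, and let $\hat\Sigma_{k,l}$ be the unbiased sample covariance matrix of batch $(k,l)$. Put $B=S_m$ if $c<1$ and $B=H_m$ if $c\ge1$, and define
$$\hat\Omega_k=\tau\sum_{j=0}^J\Big\{\prod_{l=1}^j(I-\tau B^{-1}\hat\Sigma_{k,l})\Big\}B^{-1}.$$

Apply the Gram–Schmidt process to the columns of $\Phi_{m,d}$, omitting dependent ones, to obtain $V$ with $V^\top B^{-1}V=I$. Let $\hat G$ and $\hat g$ be the entrywise medians over $k$ of $V^\top\hat\Omega_kV$ and $V^\top\hat\Omega_k(\bar y^{(k)}-\bar y_m)$. The estimator is
$$\hat\mu=\bar y_m+V\hat\theta,\qquad\hat\theta=\hat G^{-1}\hat g .\tag{3}$$
If an inverse does not exist or the Euclidean norm of $\hat\theta$ exceeds $n$, we set $\hat\mu=\bar y_m$. This estimator is equivariant and involves no unknown quantity.

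**Theorem 2.** *Assume (A1), and assume (A2) only if $c\ge1$. Then, almost surely,*
$$L(\hat\mu)-L^*_{m,d}\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\Big\{L(\hat\mu)-\min_{\alpha,\beta}L(\alpha\bar y_n+\beta\mu_0)\Big\}\le0 .$$

For $c<1$, then, $\hat\mu$ has the optimality property of [1] for arbitrary $\mu_n$, $\mu_0$ and $\Sigma_n$. Under (A2) much more is true.

**Theorem 3.** *Assume (A1)–(A2) and let $c\in(0,\infty)$. Then*
$$\limsup_{n\to\infty}\{L(\hat\mu)-\mathcal R_n\}\le0\quad\text{almost surely.}$$
*For normal data, $\mathrm E|L(\hat\mu)-\mathcal R_n|\to0$ uniformly over all $\mu_n$, all $\mu_0\ne0$ and all $\Sigma_n$ satisfying (A2) with a given $\kappa$.*

In particular, for normal data $\hat\mu$ is asymptotically minimax simultaneously over all $\mathcal G$-invariant parameter sets on which (A2) holds.

### 3.1. The role of Assumption (A2)

In [1] only the smallest eigenvalue of $\Sigma_n$ is restricted. Under that restriction alone, no estimator attains $\mathcal R_n$.

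**Theorem 4.** *Let $c<1$ and $\mu_0=\mathbf 1_p$, and let the data be normal. With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_\delta\ \sup_{\mu_n,\ \Sigma_n\succeq I}\{\mathrm E\,L(\delta)-\mathcal R_n\}\ge\frac{c(1-c)^2}{2(1+c)} .$$

## 4. Benchmark methods

The sample mean and the estimators of James–Stein and Chételat–Wells are equivariant. So are the estimator of [1], including its Moore–Penrose version, and, for $\mu_0=\mathbf 1_p$, the estimator of Wang et al. in the form used in [1]. By Theorem 3, none of them has asymptotically smaller normal risk than $\hat\mu$ under (A2). The next result says exactly when $\mathcal R_n$ lies below the linear oracle loss (2).

**Theorem 5.** *Assume (A2) and let $s_n$ be bounded. Scale the data and the target so that $\operatorname{tr}\Sigma_n=p$ and $\mu_0^\top\Omega_n\mu_0=1$. Then $cs_n/(c+s_n)-\mathcal R_n\to0$ if and only if, for every integer $j\ge1$,*
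$$\nu_n^\top\Omega_n^{j+1}\nu_n-\frac{s_n}{p}\operatorname{tr}\Omega_n^j\to0\qquad\text{and}\qquad\mu_0^\top\Omega_n^{j+1}\nu_n\to0.\tag{4}$$

Condition (4) holds when $\Sigma_n=I$. In general, its first part requires $\Omega_n^{1/2}\nu_n$ to be spread evenly over the spectrum. Whenever (4) fails, $\hat\mu$ almost surely beats the oracle of [1] by a fixed amount along a subsequence, for every distribution allowed by (A1).

## 5. Application to a factor model

In arbitrage pricing models, expected returns are proportional to factor loadings. Let $u$ be a unit vector orthogonal to $\mu_0$, and take
$$\Sigma_n=I+p\,uu^\top,\qquad\mu_n=\sqrt{s(1+p)}\,u,\qquad s>0 .$$
Then (A2) holds with $\kappa=2$, and $s_n=s$.

For normal data, let $\bar x$ and $W$ be the sample mean and sample covariance matrix of $X_n$, which are independent. We have $\Sigma_n^{-1/2}\bar y_n=\sqrt s\,u+\bar x$. Also, $\Sigma_n^{-1/2}S_n\bar y_n/(1+p)-\sqrt s\,Wu\to0$ in mean square. The vector $Wu-u$ has mean $-u/n$, and its expected squared norm tends to $c$. Hence the risk of the equivariant rule $a\bar y_n+bS_n\bar y_n/(1+p)$ tends to
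$$s(1-a-b)^2+ca^2+csb^2 .$$
Minimizing over $a$ and $b$ and applying Theorem 3, we obtain under (A1), almost surely,
$$\limsup_{n\to\infty} L(\hat\mu)\le\frac{cs}{1+c+s},\qquad\text{whereas}\qquad L^*_{n,0}\to\frac{cs}{c+s}.$$
For $c=s=1/2$ the loss is at least halved. The factor gained is unbounded as $c+s\to0$.

## 6. Summary

Linear shrinkage of a high-dimensional mean is optimal only under the alignment condition (4), or when $s_n\to\infty$ and shrinkage is useless. The estimator (3) attains the best equivariant normal risk for every value of $c$, and its loss obeys the same bound for non-normal data. The matching lower bound is proved for normal data only. Our results give no rate of convergence. The tuning constants were chosen for the proofs, and finite-sample performance has not been examined.

## Appendix

We drop the index $n$ from the parameters. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The abbreviation "w.h.p." means with probability tending to one. The constants $C$ and $K$ may increase from line to line.

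Rescaling the data, rescaling $\mu_0$, or adding a multiple of $\mu_0$ to $\mu$ changes none of $s$, $\mathcal R_n$ and $L^*_{m,d}$. When studying these quantities we therefore assume
$$\operatorname{tr}\Sigma=p,\qquad\mu_0^\top\Omega\mu_0=1,\qquad\mu_0^\top\Omega\mu=0.\tag{5}$$
Then (A2) reads $\|\Omega\|\le\kappa$. Let $x_k$ be the columns of $X_n$, let $\bar x_m$ be the mean of the first $m$ of them, and put $W_m=\Sigma^{-1/2}S_m\Sigma^{-1/2}$. Theorem 1 rests on four lemmas.

**Lemma 1.** *Under (A1), $t_m=\operatorname{tr}(S_m)/p\to1$ a.s. There is a constant $K$ such that, a.s. for all large $n$, we have $\|X_n\|^2\le Kn$, $1/2\le t_m\le2$, and*

*(a) $W_m\succeq I/K$ if $c<1$;*

*(b) $I/K\preceq W_m+\Omega\preceq KI$ if (A2) holds.*

*For normal data these inequalities fail with probability exponentially small in $n$.*

*Proof of Lemma 1.* The variables $x_k^\top\Sigma x_k/p$ have mean one. They are convex combinations of squares of unit linear forms, so they are bounded in $L^{2+\varepsilon_0/2}$. The $L^2$ norm of $\bar x_m^\top\Sigma\bar x_m/p$ is $O(1/n)$. Rosenthal's inequality and the Borel–Cantelli lemma give $t_m\to1$.

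With four moments, $\|X_n\|^2/n\to(1+\sqrt c)^2$ a.s. [24]. For a limiting ratio $c'<1$, the smallest eigenvalue of the centered sample covariance matrix tends a.s. to $(1-\sqrt{c'})^2$ [23]. Applying this with $\lfloor c'm\rfloor$ rows, where $c<c'<1$, gives (a).

For (b), let $\mathcal E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $M$, so that $\dim\mathcal E\le p/M$. We have $W_m\succeq m^{-1}\sum_{i\le m/2}\xi_i\xi_i^\top$ with $\xi_i=(x_{2i}-x_{2i-1})/\sqrt2$. We use the following bound of Oliveira [16]. For $k$ iid isotropic vectors in $\mathbb R^j$ with $\mathrm E(v^\top\xi)^4\le h^2|v|^4$, the empirical second moment matrix has smallest eigenvalue at least $1-9h\sqrt{\{j+2\ln(2/\gamma)\}/k}$ with probability at least $1-\gamma$.

Taking $M$ large and $\gamma=e^{-n/M}$, we get $W_m\succeq I/8$ on $\mathcal E$. For $v=v_1+v_2$ with $v_1\in\mathcal E$ and $v_2\perp\mathcal E$,
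$$|v_2|^2\le Mv^\top\Omega v,\qquad|v_1|^2\le16\,v^\top W_mv+16\|W_m\||v_2|^2 .$$
This gives the lower bound in (b), and the upper bound is clear. For normal data the remaining probability bounds are the standard tail bounds for chi-squared variables and Gaussian singular values. $\square$

**Lemma 2.** *Assume (A1) and fix $l$. Let $A_0,\dots,A_l$ be nonrandom matrices of bounded norm, and let each of $u,v$ be either $\bar x_m$ or a nonrandom vector of bounded norm. Then*
$$u^\top A_0W_mA_1\cdots W_mA_lv-\bar\zeta_n\xrightarrow{\text{a.s.}}0$$
*for a bounded nonrandom sequence $\bar\zeta_n$ that depends neither on $m$ nor on the law of the entries.*

*Proof of Lemma 2.* We use Lindeberg's replacement method. Expand the centering in $W_m$ and replace the divisor $m$ by $n$. It then suffices to treat the same expression, called $\zeta$, with $n^{-1}\sum_{k\le m}x_kx_k^\top$ and $n^{-1}\sum_{k\le m}x_k$ in place of $W_m$ and $\bar x_m$.

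By Borel–Cantelli along dyadic $n$, truncation at $\sqrt n$ eventually changes no entry. Restandardizing changes $X_n/\sqrt n$ by $o(1)$ in norm. After these steps $\|X_n\|/\sqrt n$ has bounded moments of all orders. This follows from Latała's bound $\mathrm E\|X_n\|\le C\{\sqrt n+\sqrt p+(np\,\mathrm Ex_{11}^4)^{1/4}\}$ [7] and Talagrand's convex concentration inequality. The same holds if some columns are replaced by normal ones.

Let $\zeta^{(k)}$ be $\zeta$ with $x_k$ set to zero. Then $n(\zeta-\zeta^{(k)})$ is a sum of boundedly many terms
$$\psi(x_k)\prod_i(x_k^\top C_ix_k/n),\qquad\psi(x)\in\{1,\ a^\top x,\ a^\top x\,b^\top x\}.$$
Here $a$, $b$ and $C_i$ are independent of $x_k$, and their norms have bounded moments of all orders. The factor $\psi(x_k)$ is bounded in $L^{2+\varepsilon_0/2}$, and $(x_k^\top C_ix_k-\operatorname{tr}C_i)/n$ is $O(n^{-1/2})$ in $L^2$.

By Hölder's inequality, replacing the quadratic forms by traces changes the expectation of each term by $O(n^{-1/2})$. The resulting expectation involves only the first two moments of $x_k$. Replacing the columns by normal ones, one at a time, therefore changes $\mathrm E\zeta$ by $O(n^{-1/2})$ in total. Adding $n-m$ normal columns changes it by $O(1-m/n)$.

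Finally, the martingale differences of $\zeta$ over the columns are $O(1/n)$ in $L^\gamma$, where $\gamma=2+\varepsilon_0/4$. Burkholder's inequality gives $\mathrm E|\zeta-\mathrm E\zeta|^\gamma=O(n^{-\gamma/2})$, which is summable. $\square$

The next lemma concerns Wishart matrices. Let $q=p-1$, and let $\Psi$ be a positive definite $q\times q$ matrix with $\|\Psi\|\le\kappa$ and $\operatorname{tr}\Psi^{-1}\le p$. Let $Z$ be a $q\times(n-1)$ matrix of independent $\mathcal N(0,1/n)$ variables, and put
$$T=\Psi^{-1/2}ZZ^\top\Psi^{-1/2},\qquad R=(I+T)^{-1},\qquad\tilde\Psi=R^{-1/2}\Psi R^{-1/2}.$$
The matrix $\tilde\Psi$ has the same spectrum as $ZZ^\top+\Psi$. By the proof of Lemma 1, this spectrum lies in $[1/K,K]$ except with exponentially small probability.

For an interval $\Delta$, let $P_\Delta$ be the corresponding spectral projection of $R$. Let $\operatorname{osc}_\Delta(A)$ be the difference between the largest and smallest values of $v^\top Av$ over unit vectors in its range, or zero if $P_\Delta=0$.

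The spectral distributions of $\Psi^{-1}$ are tight, and we pass to a subsequence along which they converge. The spectral distribution of $T$ then converges to a nonrandom law [18]. This law has a density on $(0,\infty)$ and mass $(1-1/c)_+$ at zero [19]. Hence the measures $\Delta\mapsto n^{-1}\operatorname{tr}P_\Delta$ converge weakly in probability to a measure $\rho$ on $[0,1]$. It has no atoms, except at $1$ when $c>1$.

Precise estimates for individual eigenvector overlaps are given in [10]. We need an operator norm statement that also covers edges and outliers, and we prove it directly.

**Lemma 3.** *For all $a,\epsilon\in(0,1)$ there is $\eta>0$ such that $\operatorname{osc}_\Delta(\tilde\Psi)\le\epsilon$ w.h.p., for each fixed interval $\Delta\subset[0,1-a]$ of length at most $\eta$.*

*Proof of Lemma 3.* *Large eigenvalues.* Take $\Psi$ diagonal and consider the eigenvalues of $T$ that are at least $M^2$. By the singular value decomposition of $\Psi^{-1/2}Z$, the compression of $\tilde\Psi$ to their eigenspace is w.h.p. equivalent, up to $O(M^{-2})$, to the compression of $Z^\top Z$ to the corresponding eigenspace of $Z^\top\Psi^{-1}Z$.

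Let $Z_1$ consist of the at most $p/M$ rows with $\Psi_{ii}^{-1}>M$, and $Z_2$ of the others. A unit vector in the latter eigenspace equals $Z^\top\Psi^{-1}Zv$ with $|v|\le M^{-2}$. It is therefore within $\|Z\|^2/M$ of the row space of $Z_1$. Since $Z_2$ is independent of $Z_1$, the compressions of $Z_1^\top Z_1$ and $Z_2^\top Z_2$ to this row space are w.h.p. within $CM^{-1/2}$ of $I$ and $cI$. For large $M$ this settles all $\Delta\subset[0,1/(1+M^2)]$.

For any other short $\Delta$, the eigenvalues of $T$ range over a short interval $\Lambda$ in a fixed compact subset of $[a,\infty)$, and $R^{-1/2}$ is nearly constant. It suffices to bound $\operatorname{osc}_\Delta(\Psi)$ when $\Lambda$ has length at most $\eta\le1$.

*Two eigenvectors.* List the nonzero eigenvalues $\lambda_i$ of $T$ in random order, give their eigenvectors $u_i$ random signs, and put $\psi_i=u_i^\top\Psi u_i$. With respect to Lebesgue measure and the invariant measure on frames, their joint density is [14, 21]
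$$\pi\propto\prod_i\lambda_i^{k_0}\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big(-\frac n2\sum_i\lambda_i\psi_i\Big),\qquad k_0=\frac{|n-1-q|-1}2 .$$
On the event $\mathcal F=\{\lambda_1,\lambda_2\in\Lambda,\ \psi_2-\psi_1\ge\epsilon\}$ we shall raise $\pi$ exponentially by a random displacement of $\lambda_1$ and $\lambda_2$.

Let $\chi$ be Cauchy with scale $\gamma<1$, and let $U$ be independent and uniform on $[-1,1]$. Put $\vartheta=a\chi/2$ if $|\chi|\le1$, and $\vartheta=aU/2$ otherwise. For real $x$ we have the following three bounds:

- $\mathrm E\ln|x+\chi|=\frac12\ln(x^2+\gamma^2)\ge\ln|x|$.
- $\ln|x+\chi|\le\ln(1+|x|)+\ln|\chi|$ when $|\chi|>1$.
- $\mathrm E\ln|x+U|\ge\ln(1+|x|)-C$.

Both $\Pr(|\chi|>1)$ and $\mathrm E(\ln|\chi|)_+$ are $O(\gamma)$. After rescaling, and by direct integration for the second inequality,
$$\mathrm E\ln|x+\vartheta|\ge\ln|x|-C\gamma,\qquad\mathrm E|\vartheta|\ge\frac{a\gamma}4\ln\frac1\gamma.\tag{6}$$

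Replacing $(\lambda_1,\lambda_2)$ by $(\lambda_1+t,\lambda_2-t)$, with $t=|\vartheta|$, changes $\ln\pi$ by
$$\frac{nt}2(\psi_2-\psi_1)+k_0Q_t(0)+\sum_{j\ge3}Q_t(\lambda_j)+\ln\frac{|\lambda_1-\lambda_2+2t|}{|\lambda_1-\lambda_2|},$$
where
$$Q_t(\lambda)=\ln\frac{|\lambda_1+t-\lambda||\lambda_2-t-\lambda|}{|\lambda_1-\lambda||\lambda_2-\lambda|}.$$
The functions $x\mapsto\mathrm E\ln|x\pm t|$ have a modulus of continuity $\omega_\gamma$ on $\mathbb R$, because $t$ has a bounded density with compact support. By (6) and the symmetry of $\vartheta$, on $\mathcal F$ we have $\mathrm E_tQ_t(\lambda)\ge-2C\gamma-\omega_\gamma(\eta)$ for all $\lambda$.

Also, $k_0\ge-1/2$, the term $Q_t(0)$ is bounded, and the last logarithm has mean bounded below. The mean change on $\mathcal F$ is thus at least
$$n\Big\{\frac{\epsilon a\gamma}{8}\ln\frac1\gamma-C\gamma-C\omega_\gamma(\eta)\Big\}-O(1).$$
Choose $\gamma$ small. For some $h>0$ and all sufficiently small $\eta$, this exceeds $hn$ for large $n$. Each displacement preserves Lebesgue measure, so Jensen's inequality and integration over $\mathcal F$ give $\Pr(\mathcal F)\le e^{-hn}$.

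*The whole eigenspace.* Condition on the eigenvalues. Suppose that $k\ge2$ of them lie in $\Lambda$, with eigenvector matrix $U_\Lambda$. Any orthonormal pair in $\mathbb R^k$ forms the first two columns of a product $O$ of at most two reflections. The map $U_\Lambda\mapsto U_\Lambda O$ preserves the invariant measure. It changes $T$ by a matrix of rank at most $4$ and norm at most $\eta$, so it changes $\ln\pi$ by at most $2\kappa n\eta$.

The orthonormal pairs have an $\epsilon/(4\kappa)$-net of size $C_\epsilon^k$. A union bound gives, for any $\eta'>0$,
$$\Pr\{\operatorname{osc}_\Delta(\Psi)>2\epsilon,\ k\le\eta'n\}\le C_\epsilon^{\eta'n}e^{2\kappa n\eta}\,n^2e^{-hn}.$$
This tends to zero if $\eta'$ and $\eta$ are small. Since $\rho$ has no atom in $[0,1-a]$, a further decrease of $\eta$ ensures that $k\le\eta'n$ w.h.p. $\square$

**Lemma 4.** *Assume (A2), let the data be normal, and let $\delta$ be the Bayes rule for the Haar prior.*

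*(a) If $s$ is bounded, every subsequence has a further subsequence with the following property. For each $\epsilon>0$ there is $d$ such that*
$$\limsup_n\Pr\Big\{\min_{|\theta|\le d}L(\Phi_{n,d}\theta)>L(\delta)+\epsilon\Big\}\le\epsilon.$$

*(b) If $s\to\infty$, then $\mathcal R_n\to c$.*

*Proof of Lemma 4.* *Step 1: an identity for the posterior.* Choose coordinates with $\mu_0=(\sigma,0,\dots,0)^\top$, and write an observation as $y=(\sigma t,z)$, where $z\sim\mathcal N_q(\mu_2,\Psi^{-1})$. By (5), $\mu_0^\top\Omega y$ has the form $t-\beta^\top z$, is standard normal, and is independent of $z$. The lower right block of $\Omega$ is $\Psi+\beta\beta^\top$. Thus $\|\Psi\|\le\kappa$ and $|\beta|^2\le\kappa$. Also $\operatorname{tr}\Psi^{-1}\le p$ and $s=\mu_2^\top\Psi\mu_2$. For $v=(\sigma v_1,v_2)$,
$$L(v)=(v_2-\mu_2)^\top\Psi(v_2-\mu_2)+(v_1-\beta^\top v_2)^2.\tag{7}$$

Let $T$ be the sample covariance matrix of $z$, and let $b$ be the sample covariance of $z$ with $t$. Then $T$ is as in Lemma 3, and
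$$\bar z=\mu_2+\Psi^{-1/2}\xi_1,\qquad b=T\beta+T^{1/2}\xi_2,\qquad\bar t=\beta^\top\bar z+\xi_0,$$
where the entries of $\xi_0,\xi_1,\xi_2$ are independent $\mathcal N(0,1/n)$ variables, independent of $T$.

The prior replaces $(\mu_2,\Psi,\beta)$ by $(O\mu_2,O\Psi O^\top,O\beta)$, with $O$ Haar distributed. From now on these symbols denote the random parameters, and $\langle\cdot\rangle$ is the posterior mean. Rotation invariant quantities have the same law as under the original parameters. Up to a factor free of $O$, the likelihood is
$$\exp\Big[-\frac n2\Big\{\operatorname{tr}(\Psi T)+\beta^\top T\beta-2\beta^\top b+(\bar z-\mu_2)^\top\Psi(\bar z-\mu_2)+(\bar t-\beta^\top\bar z)^2\Big\}\Big].$$
Its prior mean is invariant under $(T,\bar z,b)\mapsto(e^ATe^{-A},e^A\bar z,e^Ab)$ for antisymmetric $A$. Differentiate at $A=0$. With $M=\langle\Psi+\beta\beta^\top\rangle$ and $u\wedge v=uv^\top-vu^\top$, this gives
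$$TM-MT=\langle\Psi(\bar z-\mu_2)-\xi_0\beta\rangle\wedge\bar z+b\wedge\langle\beta\rangle .$$

Define
$$N=R^{-1/2}\{\langle\Psi\rangle+\operatorname{cov}(\beta\mid Y_n)\}R^{-1/2},\qquad w_1=R^{1/2}\bar z,\qquad w_2=R^{3/2}b,$$
$$f=R^{-1/2}\langle\Psi(\bar z-\mu_2)\rangle,\qquad g=R^{1/2}\langle\beta\rangle,\qquad h=R^{1/2}\langle b-T\beta\rangle.$$
Then $w_2=(I-R)g+Rh$. Subtract the commutator of $T$ with $\langle\beta\rangle\langle\beta\rangle^\top$ from the last identity, and multiply by $R^{1/2}$ on both sides. We obtain, in spectral norm,
$$NR-RN=(Rf)\wedge w_1+h\wedge g+O_P(n^{-1/2}|w_1|).\tag{8}$$

Minimizing the posterior mean of (7) gives $\{\langle\Psi\rangle+\operatorname{cov}(\beta\mid Y_n)\}\delta_2=\langle\Psi\mu_2\rangle$. Since $\beta^\top\bar z=\bar t-\xi_0$, it follows that
$$N(w_1-R^{1/2}\delta_2)=f-\big\langle\xi_0R^{-1/2}(\beta-\langle\beta\rangle)\big\rangle.\tag{9}$$

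*Step 2: bounds.* If a sequence bounded in $L^2$ is at most $C+o_P(1)$, then so is its posterior mean. We use this fact together with Jensen's inequality.

Given $T$ and the parameters, the vectors $R^{-1/2}\Psi(\bar z-\mu_2)$ and $R^{1/2}(b-T\beta)$ are centered normal, with covariance matrices $\tilde\Psi/n$ and $(I-R)/n$. Hence, for each fixed closed interval $\Delta$,
$$|P_\Delta f|^2+|P_\Delta h|^2\le K\rho(\Delta)+o_P(1).\tag{10}$$

The posterior covariance of $\beta$ is dominated by its posterior second moment about any statistic. For the statistic $Rb$ we have
$$R^{-1/2}(\beta-Rb)=R^{1/2}\beta-(I-R)^{1/2}\xi_2 .$$
So $N-\langle\tilde\Psi\rangle$ has trace at most $C+o_P(1)$. It follows that the spectrum of $N$ lies in $[1/K,K]$ w.h.p., and (9) becomes
$$R^{1/2}\delta_2=w_1-N^{-1}f+o_P(1).\tag{11}$$
Now take the statistic $T^+b$, where $T^+$ is the Moore–Penrose inverse. For $\Delta\subset[0,1-a]$ it gives $\operatorname{tr}\{P_\Delta(N-\langle\tilde\Psi\rangle)\}\le\rho(\Delta)/a+o_P(1)$. Since $\operatorname{osc}_\Delta$ is a seminorm, Lemma 3 also holds with $N$ in place of $\tilde\Psi$.

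Assume until Step 6 that $s$ is bounded, so that $\mathrm E|w_1|^2$ and $\mathrm E|w_2|^2$ are bounded. If $c\le1$, put $E_a=(1-a,1]$ and $P_0=0$. If $c>1$, put $E_a=(1-a,1)$ and let $P_0$ be the projection onto the kernel of $T$. We claim that, for all $\epsilon>0$,
$$\lim_{a\to0}\limsup_n\Pr(|P_{E_a}v|>\epsilon)=0,\qquad v\in\{w_1,w_2,f,g,h\}.\tag{12}$$

If $c>1$, the nonzero eigenvalues of $T$ are at least $\lambda_{\min}(Z^\top Z)/\kappa$. Hence $P_{E_a}=0$ w.h.p. for small $a$.

If $c\le1$, then (10) covers $f$ and $h$. For $a'=2a\le1$, the bound $ZZ^\top+\Psi\succeq I/K$ gives w.h.p.
$$P_{E_a}\preceq2a'(T+a'I)^{-1}\preceq4a'\,\Psi^{1/2}(ZZ^\top+a'I/K)^{-1}\Psi^{1/2}.$$
The mean of $a'(ZZ^\top+a'I/K)^{-1}$ is a multiple of $I$. This multiple tends to zero as $n\to\infty$ and then $a'\to0$, because the Marchenko–Pastur law has no atom at zero. Given the parameters, $\bar z$ is independent of $T$, and $\mathrm E\bar z^\top\Psi\bar z$ and $\beta^\top\Psi\beta$ are bounded. This gives (12) for $w_1$ and $g$, and hence for $w_2$.

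*Step 3: approximation of $f$, $g$ and $h$.* Pass to a subsequence along which the measures $\Delta\mapsto\mathrm E(|P_\Delta w_1|^2+|P_\Delta w_2|^2)$ converge weakly. From now on, interval endpoints in $(0,1)$ are chosen not to be atoms of the limit.

Let $\mathcal A$ be the class of sequences of random vectors $v$ with the following property. For each $\epsilon>0$ there is $d$ such that, for large $n$ and with probability at least $1-\epsilon$, the vector $v$ is within $\epsilon$ of a combination of $R^jw_1$ and $R^jw_2$, $0\le j\le d$, with coefficients bounded by $d$.

This class is closed under sums, multiplication by $O_P(1)$ scalars, and approximation in probability. By the Weierstrass theorem it is closed under continuous functions of $R$. By the choice of endpoints it is closed under each $P_\Delta$.

If $v=O_P(1)$ is an equivariant function of $(T,\bar z,b,\bar t)$, then $P_0v\in\mathcal A$. Indeed, let $c>1$ and reflect the part of $\ker T$ orthogonal to $P_0\bar z=P_0w_1$. This fixes the four statistics, so $P_0v$ is a multiple of $P_0w_1$. Given $T$ and the parameters, $w_1$ is normal with covariance $\tilde\Psi^{-1}/n$. Hence $|P_0w_1|^2\ge(c-1)/K-o_P(1)$, and the multiple is $O_P(1)$. Finally, $P_0$ is w.h.p. a fixed continuous function of $R$.

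Fix $a$ and $\epsilon$, and partition $[a,1-a]$ into short intervals $\Delta$ of lengths $|\Delta|$. Define the two-column matrices
$$F_\Delta=[P_\Delta Rf,\ P_\Delta h],\qquad D_\Delta=[P_\Delta w_1,\ (I-R)^{-1}P_\Delta w_2],$$
where inverses are taken on the range of $P_\Delta$. Given $T$ and the parameters, the columns of $D_\Delta$ are independent normal vectors whose means are bounded w.h.p. Their covariance matrices are the compressions of $\tilde\Psi^{-1}/n$ and $R^2(I-R)^{-1}/n$. Therefore, for some $c_a>0$,
$$\lambda_{\min}(D_\Delta^\top D_\Delta)\ge c_a\rho(\Delta)-o_P(1).\tag{13}$$

Compress (8) by $P_\Delta$ and substitute $P_\Delta g=(I-R)^{-1}P_\Delta(w_2-Rh)$. This yields
$$F_\Delta D_\Delta^\top-D_\Delta F_\Delta^\top=P_\Delta(NR-RN)P_\Delta+P_\Delta h\wedge R(I-R)^{-1}P_\Delta h+o_P(1).$$
The first term on the right has norm at most $|\Delta|\operatorname{osc}_\Delta(N)$. Since $v\wedge v=0$, the second has norm at most $C_a|\Delta||P_\Delta h|^2$. By Lemma 3 for $N$ and by (10), the right side has norm at most $\epsilon|\Delta|+o_P(1)$ if the partition is fine enough.

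Let $F_\Delta^\perp$ be the part of $F_\Delta$ orthogonal to the columns of $D_\Delta$. Projecting on the left gives $\|F_\Delta^\perp D_\Delta^\top\|\le\epsilon|\Delta|+o_P(1)$. If $\rho(\Delta)>0$, the factors $\rho(\Delta)$ in (10) and (13) cancel, and
$$\|F_\Delta^\perp\|^2\le\|F_\Delta\|\,\|F_\Delta^\perp\|\le C_a\epsilon|\Delta|+o_P(1).$$
In this case the columns of $F_\Delta-F_\Delta^\perp$ belong to $\mathcal A$, by (13). If $\rho(\Delta)=0$, then $F_\Delta=o_P(1)$.

Sum over the mutually orthogonal ranges and let $\epsilon\to0$. This shows that $P_{[a,1-a]}f$ and $P_{[a,1-a]}h$ belong to $\mathcal A$. Now let $a\to0$, using (10) on $[0,a]$, (12) on $E_a$, and the statement about $P_0$. We obtain $f,h\in\mathcal A$. Since $(I-R)g=w_2-Rh$, the last two facts also give $g\in\mathcal A$.

*Step 4: $N$ preserves $\mathcal A$.* Let $v$ be $w_1$ or $w_2$. Partition $[0,1-a]$ into short intervals $\Delta$. Choose small neighborhoods $\Delta'\subset[0,1-a/2]$ of them, relative to $[0,1]$, so that no point is covered more than twice.

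By Lemma 3 for $N$, the vector $P_{\Delta'}NP_\Delta v$ is w.h.p. within $\epsilon|P_\Delta v|$ of a bounded multiple of $P_\Delta v$. The sum of these errors has norm at most $2\epsilon|v|$. For the remaining part, let $\lambda$ be the midpoint of $\Delta$. Then
$$(I-P_{\Delta'})NP_\Delta v=-\sum_{j\ge0}(R-\lambda I)^{-j-1}(I-P_{\Delta'})(NR-RN)(R-\lambda I)^jP_\Delta v,$$
with inverses taken on the range of $I-P_{\Delta'}$. The series telescopes and converges at a fixed geometric rate. By (8) and Step 3, each term is in $\mathcal A$.

If $c>1$, the same formula with $\lambda=1$ handles $(I-P_0)NP_0v$, while $P_0NP_0v\in\mathcal A$ by Step 3. In view of (12), $Nv\in\mathcal A$.

By (8) and induction, $NR^jv\in\mathcal A$ for every $j$. Hence $N\mathcal A\subset\mathcal A$. Polynomial approximation of $1/x$ on $[1/K,K]$ gives $N^{-1}f\in\mathcal A$, and (11) yields $R^{1/2}\delta_2\in\mathcal A$.

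*Step 5: proof of (a).* We have $\Psi\preceq KR$ w.h.p. So $\delta_2$ is approximated, in the norm defined by $\Psi$, by bounded combinations of $R^j\bar z$ and $R^{j+1}b$.

Put $Q=(I+S_n)^{-1}$ and $\varrho=\mu_0^\top Q\mu_0$. By Lemma 1, $\Omega/K\preceq Q\preceq K\Omega$ w.h.p. Block inversion shows that
$$A:=Q-Q\mu_0\mu_0^\top Q/\varrho=\operatorname{diag}(0,R),$$
and that the second block of $Q\mu_0$ is $-\varrho Rb$. Thus $R^j\bar z$ and $R^{j+1}b$ are the second blocks of $A^j\bar y_n$ and $-A^jQ\mu_0/\varrho$.

These vectors are combinations of $Q^i\bar y_n$ and $Q^i\mu_0$, $i\le j+1$. The coefficients are polynomials in $1/\varrho$, $\mu_0^\top Q^i\bar y_n$ and $\mu_0^\top Q^i\mu_0$ with $i\ge1$, all of which are $O_P(1)$. Adding an $O_P(1)$ multiple of $\mu_0$ removes the second term in (7). Finally,
$$\Sigma^{-1/2}H_m^{-1}\Sigma^{1/2}=\Omega(W_m+t_m\Omega)^{-1},\tag{14}$$
so by Lemma 1 we may replace $Q$ by $H_n^{-1}$ at a cost of $o_P(1)$. Since $L(\delta)=O_P(1)$, part (a) follows.

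*Step 6: proof of (b).* Now $|w_1|$ is of order $\sqrt s\to\infty$, while $N$, $f$, $g$ and $h$ remain $O_P(1)$. By (8), $(Rf)\wedge w_1/|w_1|=o_P(1)$.

Next, $w_1^\top Rf/|w_1|$ is the posterior mean of $\bar z^\top R\Psi^{1/2}\xi_1/|w_1|$. This ratio is bounded by $\sqrt\kappa|\xi_1|$, and its numerator is $O_P(1+\sqrt{s/n})$. Its posterior mean is therefore $o_P(1)$.

Hence $Rf=o_P(1)$, and (10) on $[0,a]$ gives $f=o_P(1)$. By (11) and (7), $L(\delta)\ge|\xi_1|^2-o_P(1)=c-o_P(1)$. Thus $\liminf\mathcal R_n\ge c$, while the sample mean shows that $\mathcal R_n\le p/n$. $\square$

*Proof of Theorem 1.* The second statement is Lemma 4(b). For the first, let $s$ be bounded to begin with. Consider the Gram matrix of $\mu$ and the columns of $\Phi_{m,d}$ in the inner product defined by $\Omega$.

By Lemma 1, the inverse in (14) is approximated in norm by polynomials in $W_m+\Omega$. By Lemma 2, each Gram entry therefore differs by $o(1)$, a.s., from its median for normal data with $m=n$. Let $\bar L_n(\theta)$ be $L(\Phi_{m,d}\theta)$ with the entries replaced by these medians, and put $r_{n,d}=\min_{|\theta|\le d}\bar L_n(\theta)$. Then $r_{n,d}$ is nonincreasing in $d$, and for every law allowed by (A1),
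$$\min_{|\theta|\le d}L(\Phi_{m,d}\theta)-r_{n,d}\xrightarrow{\text{a.s.}}0 .$$

We claim that
$$\lim_{d\to\infty}\limsup_n\,(r_{n,d}-\mathcal R_n)\le0.\tag{15}$$
Otherwise there are $\epsilon_1>0$ and $n_d\uparrow\infty$ with $r_{n_d,d}-\mathcal R_{n_d}>\epsilon_1$. By monotonicity, the same inequality eventually holds along this subsequence for every fixed degree.

Along a further subsequence, Lemma 4(a) provides for each $\epsilon$ a degree $d$ such that $L(\delta)\ge r_{n,d}-2\epsilon$ with probability at least $1-\epsilon-o(1)$. Since $r_{n,d}\le c+o(1)$, we get $\mathcal R_n\ge r_{n,d}-(c+2)\epsilon-o(1)$. For small $\epsilon$ this is a contradiction. So (15) holds, and the theorem follows for bounded $s$.

In general, fix $\epsilon>0$. By Lemma 4(b) there is $s_0$ such that $\mathcal R_n\ge c-\epsilon$ for all large $n$ with $s_n>s_0$. For these $n$ we use $L^*_{m,d}\le|\bar x_m|^2$, which tends to $c$ a.s. by Lemma 2. The other indices form a nonrandom subsequence with bounded $s$. $\square$

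*Proof of Theorem 2.* The estimator is scale equivariant, so let $\operatorname{tr}\Sigma=p$. Condition on the first $m$ observations and suppose that they satisfy the bounds of Lemma 1. Then $A=B^{-1/2}\Sigma B^{-1/2}$ has spectrum in $[1/K,K]$, and $|B^{-1/2}(\mu-\bar y_m)|\le K$. The columns of $B^{-1/2}V$ are orthonormal. With $G=V^\top\Omega V$ and $g=V^\top\Omega(\mu-\bar y_m)$,
$$L(\bar y_m+V\theta)-L^*_{m,d}=(\theta-G^{-1}g)^\top G(\theta-G^{-1}g),\tag{16}$$
and $\|G\|$, $\|G^{-1}\|$ and $|g|$ are bounded.

Fix $k$, and put $F=I-\tau A$ and $F_l=I-\tau B^{-1/2}\hat\Sigma_{k,l}B^{-1/2}$. For large $n$, $\|F\|\le1-\tau/K$. The matrix $B^{1/2}\hat\Omega_kB^{1/2}=\tau\sum_{j\le J}F_1\cdots F_j$ has mean $A^{-1}(I-F^{J+1})$. Thus $V^\top\hat\Omega_kV$ and $V^\top\hat\Omega_k(\bar y^{(k)}-\bar y_m)$ estimate $G$ and $g$ with biases of norm $O(e^{-\sqrt J/K})$.

For unit vectors $u,v$, the fourth moment bound gives $\mathrm E\{u^\top(F_l-F)v\}^2\le C/\ell$. Hence $\mathrm E|F_lv|^2\le1+Cp/\ell$. The vector $B^{-1/2}(\bar y^{(k)}-\bar y_m)$ is independent of the $F_l$ and has covariance matrix $A/\ell$. Using
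$$F_1\cdots F_j-F^j=\sum_{l=1}^jF^{l-1}(F_l-F)F_{l+1}\cdots F_j,$$
we find that each entry of the two estimates has standard deviation at most
$$C(J+1)^2\ell^{-1/2}(1+Cp/\ell)^{(J+1)/2}=n^{-1/2+o(1)}.$$

By the inequalities of Chebyshev and Hoeffding, each median is within $n^{-1/3}$ of the corresponding mean, except with probability $e^{-r/8}$. Outside an event of probability $Cd^2e^{-r/8}$, therefore,
$$\|\hat G-G\|+|\hat g-g|\le Ce^{-\sqrt J/K}+Cdn^{-1/3}\to0 .$$
The first statement follows from (16) and the Borel–Cantelli lemma.

Since $L^*_{m,d}\le L^*_{m,0}$, the second statement follows from (2), applied with both $m$ and $n$. To verify (2), let $\xi$ be the component of $\bar x_m$ along $\Omega^{1/2}\nu$, and let $e$ be its part orthogonal to $\Omega^{1/2}\nu$ and $\Omega^{1/2}\mu_0$. If $s=0$ then $L^*_{m,0}=0$, and otherwise
$$L^*_{m,0}=\frac{s|e|^2}{(\sqrt s+\xi)^2+|e|^2}.$$
Lemma 2 gives $\xi\to0$ and $|e|^2\to c$ a.s. This proves (2) for every sequence $s$. $\square$

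*Proof of Theorem 3.* The first statement follows from Theorems 1 and 2, because $L^*_{m,d}$ is nonincreasing in $d$.

For normal data, the proof of Theorem 2 gives $L(\hat\mu)\le|\bar x_m|^2+1$ outside an event whose probability decays faster than any power of $n$. On that event the truncation in (3) gives $L(\hat\mu)\le2|\bar x_m|^2+Cn^2\|W_m\|$. So $L(\hat\mu)$ is bounded in $L^2$, and $\mathrm E\{L(\hat\mu)-\mathcal R_n\}_+\to0$.

By equivariance $\mathrm EL(\hat\mu)\ge\mathcal R_n$, and therefore $\mathrm E|L(\hat\mu)-\mathcal R_n|\to0$. This holds along every sequence of parameters satisfying (A2), so the convergence is uniform. $\square$

*Proof of Theorem 4.* We use widely dispersed eigenvalues, as in Takemura and Sheena [20]. Let $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_i=M^{p-i}$. Let $\mu=\Sigma^{1/2}\theta$, where $\theta\sim\mathcal N(0,\gamma I/p)$ and $\gamma=(1-c)/2$. Even if $\Sigma$ is known, every estimator has average risk at least $\gamma p/(n\gamma+p)$.

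Write $S_n=U\Lambda U^\top$, with decreasing eigenvalues $\lambda_j$ and with signs chosen so that $U^\top\mathbf 1_p$ has positive entries. For fixed $\theta$, the rule $\sqrt{1-c}\,U\Lambda^{1/2}\theta$ is equivariant. Its loss is $|\sqrt{1-c}\,D\theta-\theta|^2$, where $D=\Sigma^{-1/2}U\Lambda^{1/2}$ satisfies $DD^\top=W_n$.

Fix $n$ and let $M\to\infty$. Each ratio $\lambda_j/\sigma_j$ lies between the extreme eigenvalues of $W_n$, and $D_{ij}=U_{ij}\sqrt{\lambda_j/\sigma_i}$. Hence $D_{ij}\to0$ for $i<j$, and $U_{ij}\to0$ for $i>j$. It follows that $U\to I$ and that $D$ tends to the Cholesky factor of $W_n$. The squared diagonal entries of this factor are distributed as $\chi^2_{n-i}/n$.

By dominated convergence, the upper limit as $M\to\infty$ of the average of $\mathcal R_n$ over $\theta$ is at most
$$\gamma\{(1-c)-2(1-c)+1\}+o(1)=c\gamma+o(1).$$
Finally, $c\gamma/(c+\gamma)-c\gamma=c(1-c)^2/\{2(1+c)\}$. $\square$

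*Proof of Theorem 5.* Let the data be normal and assume (5), so that $\mu=\nu$. Put $\alpha=s/(s+p/n)$. The rule $\alpha\bar y_n$ has risk $cs/(c+s)+o(1)$. Let $w=\Omega(\alpha\bar y_n-\mu)$. For $\phi\in C[0,\infty]$, the independence of $\bar y_n$ and $S_n$ gives
$$\begin{aligned}\mathrm E\,w^\top\phi(S_n)\bar y_n&=(1-\alpha)\Big\{\frac sp\operatorname{tr}\mathrm E\phi(S_n)-\nu^\top\Omega\,\mathrm E\phi(S_n)\nu\Big\},\\ \mathrm E\,w^\top\phi(S_n)\mu_0&=-(1-\alpha)\,\nu^\top\Omega\,\mathrm E\phi(S_n)\mu_0 .\end{aligned}\tag{17}$$

The matrix $\phi(S_n)$ commutes with $I+S_n$. So Lemma 1(b) gives $\|\Sigma^{-1/2}\phi(S_n)\Sigma^{1/2}\|\le K\|\phi\|_\infty$ outside an exponentially unlikely event. On that event the norm is at most $\sqrt{\kappa p}\,\|\phi\|_\infty$. Hence all its moments are bounded.

Suppose that an expression in (17) does not tend to zero. Adding to $\alpha\bar y_n$ a small multiple of $\phi(S_n)\bar y_n$ or $\phi(S_n)\mu_0$ then lowers the risk by a fixed amount along a subsequence.

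Conversely, suppose that both expressions tend to zero for all $\phi$, in particular for $\phi(\lambda)=(1+\lambda)^{-j}$. Convexity of $L$ and uniform integrability give $r_{n,d}\ge cs/(c+s)-o(1)$ for each $d$. By (15), $cs/(c+s)-\mathcal R_n\to0$.

It remains to show that (17) tends to zero for all $\phi$ if and only if (4) holds. We may pass to a subsequence along which the spectral distribution of $\Sigma$ converges. Both expressions vanish for constant $\phi$. By density it suffices to consider $\phi_t(\lambda)=t/(t+\lambda)$ with $t>0$.

Take $\Omega=\operatorname{diag}(\omega_i)$ and write $W_n=ZZ^\top$, where the rows $z_i\in\mathbb R^{n-1}$ of $Z$ are independent $\mathcal N(0,I/n)$. By sign symmetry $\mathrm E\phi_t(S_n)$ is diagonal. The Schur complement formula gives
$$\phi_t(S_n)_{ii}=\frac{\omega_i}{\omega_i+z_i^\top\big(tI+\sum_{j\ne i}z_jz_j^\top/\omega_j\big)^{-1}z_i}.$$
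The quadratic form has conditional variance $O(1/n)$, and restoring the $i$th term changes its conditional mean by at most $1/(nt)$. It therefore converges in probability, uniformly in $i$, to $\mathfrak m(t)=\int(t+\lambda)^{-1}dF(\lambda)$. Here $F$ is the limiting spectral distribution of $Z^\top\Sigma Z$. The function $\mathfrak m$ is positive, continuous and strictly decreasing.

Now consider the signed measures
$$\sum_i(\omega_i\nu_i^2-s/p)\,\delta_{\omega_i}\qquad\text{and}\qquad\sum_i\omega_i\nu_i\mu_{0i}\,\delta_{\omega_i}$$
on $[0,\kappa]$, where $\delta_\omega$ is the point mass at $\omega$. They have total mass zero and bounded variation. Since $1-\alpha$ is bounded away from zero, (17) tends to zero for all $\phi_t$ exactly when their integrals of $\omega/\{\omega+\mathfrak m(t)\}$ tend to zero for all $t$. Together with the constants, these functions span a dense subspace of $C[0,\kappa]$. So do the monomials $\omega^j$, whose integrals are the expressions in (4). The two conditions are therefore equivalent. $\square$

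## References

[1] T. Bodnar, O. Okhrin, N. Parolya, Optimal shrinkage estimator for high-dimensional mean vector, J. Multivariate Anal. 170 (2019) 63–79; arXiv:1610.09292.

[2] D. Chételat, M.T. Wells, Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$, Ann. Statist. 40 (2012) 3137–3160.

[3] D. Donoho, M. Gavish, I. Johnstone, Optimal shrinkage of eigenvalues in the spiked covariance model, Ann. Statist. 46 (2018) 1742–1778.

[4] S. Hong, W. Li, G. Pan, High-dimensional precision matrix quadratic forms: estimation framework for $p>n$, arXiv:2601.03815 (2026).

[5] W. James, C. Stein, Estimation with quadratic loss, Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1 (1961) 361–379.

[6] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, Adv. Neural Inf. Process. Syst. 31 (2018).

[7] R. Latała, Some estimates of norms of random matrices, Proc. Amer. Math. Soc. 133 (2005) 1273–1282.

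[8] O. Ledoit, S. Péché, Eigenvectors of some large sample covariance matrix ensembles, Probab. Theory Related Fields 151 (2011) 233–264.

[9] O. Ledoit, M. Wolf, Nonlinear shrinkage estimation of large-dimensional covariance matrices, Ann. Statist. 40 (2012) 1024–1060.

[10] Z. Lin, G. Pan, Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators, arXiv:2404.18173 (2024).

[11] J. Lu, Optimal linear functional estimation for proportionally high-dimensional linear models, arXiv:2610.06875 (2026).

[12] T. Lu, G.J. Goodhill, H. Hu, Optimal spectral shrinkage via Krylov approximation, arXiv:2611.02122 (2026).

[13] K. Muandet, B. Sriperumbudur, B. Schölkopf, Kernel mean estimation via spectral filtering, Adv. Neural Inf. Process. Syst. 27 (2014).

[14] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

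[16] R.I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016) 1175–1194.

[17] G. Semerjian, Matrix denoising: Bayes-optimal estimators via low-degree polynomials, arXiv:2402.16719 (2024).

[18] J.W. Silverstein, Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices, J. Multivariate Anal. 55 (1995) 331–339.

[19] J.W. Silverstein, S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, J. Multivariate Anal. 54 (1995) 295–309.

[20] A. Takemura, Y. Sheena, Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix, J. Multivariate Anal. 94 (2005) 271–299.

[21] H. Uhlig, On singular Wishart and singular multivariate beta distributions, Ann. Statist. 22 (1994) 395–405.

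[22] C. Wang, T. Tong, L. Cao, B. Miao, Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices, J. Multivariate Anal. 125 (2014) 222–232.

[23] H. Xiao, W. Zhou, Almost sure limit of the smallest eigenvalue of some sample correlation matrices, J. Theoret. Probab. 23 (2010) 1–20.

[24] Y.Q. Yin, Z.D. Bai, P.R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, Probab. Theory Related Fields 78 (1988) 509–521.
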